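# A Short Proof of the Community Sensing Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krause, Horvitz, Kansal and Zhao showed that greedy selection, guided by Monte Carlo estimates, finds a near-optimal set of $k$ out of $n$ sensors whose locations are random. The utility is a nondecreasing submodular function of the sensed locations, with values in $[0,1]$. With probability at least $1-\delta$, the selected set achieves a $1-1/e$ fraction of the optimal expected utility, less $\varepsilon$, using $\mathcal O(k^3n\varepsilon^{-2}\log(kn/\delta))$ samples. We give a short, self-contained proof for the same algorithm. The usual argument shows that all estimates are accurate and then tracks their errors through the greedy analysis. We replace both steps by one tail bound for one sum of independent variables. The proof also sharpens the sample bound to $\mathcal O(k^2n\varepsilon^{-2}(k\log n+\log(1/\delta)))$.

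## 1. Introduction

A service that polls privately owned sensors must choose whom to ask before it knows where they are. The value of a choice is therefore an expectation, which usually has to be estimated by simulation. The main theorem of Krause, Horvitz, Kansal and Zhao [8, Theorem 3.3] says that, for nondecreasing submodular utilities with values in $[0,1]$, the greedy algorithm remains near-optimal when run on such estimates.

The established argument [6, 8, 11] follows the algorithm as it runs. It shows that, with high probability, every estimate requested along the way is accurate to within $\varepsilon/(2k)$. It then reworks the analysis of Nemhauser, Wolsey and Fisher [10] with an error term in each round.

We instead fix a sequence of choices that ends in a poor solution, and ask how likely the algorithm is to follow it. To do so, it must score each of these choices at least as high as the best alternative. A weighted sum of the score differences must then be nonnegative. But the mean of this sum telescopes, and it is negative because the solution is poor. Hence the sequence is unlikely, so much so that we can add up the probabilities of all such sequences.

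This note contributes:

- A proof of the full theorem, for the original algorithm, that needs no accuracy guarantee for any individual estimate, no conditioning on earlier rounds, and no error-tolerant version of the greedy theorem.
- A sharper sample bound under the same assumptions, in which the coefficient of $\log(1/\delta)$ is smaller by a factor of order $k$.

## 2. The Selection Challenge

### 2.1. Formalization

**Utility.** Let $\mathcal V$ be a finite set of locations. As in [8], the utility $R:2^{\mathcal V}\to[0,1]$ is nondecreasing and submodular. We use these properties in the form

$$R(\mathcal A'\cup\mathcal C)-R(\mathcal A')\le R(\mathcal A\cup\mathcal C)-R(\mathcal A)\qquad\text{for }\mathcal A\subseteq\mathcal A'\subseteq\mathcal V,\ \ \mathcal C\subseteq\mathcal V.\tag{2.1}$$

When $\mathcal C$ is a single location, this is the definition of submodularity if the location lies outside $\mathcal A'$, and follows from monotonicity otherwise. For general $\mathcal C$, add its locations one at a time.

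**Availability.** Let $\mathcal W$ be a set of $n$ observations. Observation $w$ reports from a random set of locations $\mathcal A_w\subseteq\mathcal V$, typically a single one. The sets $\mathcal A_w$ may have any joint distribution. Selecting $\mathcal B\subseteq\mathcal W$ yields the locations $\mathcal A(\mathcal B)=\bigcup_{w\in\mathcal B}\mathcal A_w$, whose law is the induced distribution $P(\mathcal A\mid\mathcal B)$ of [8]. The objective is

$$F(\mathcal B)=\mathbb E\,[R(\mathcal A(\mathcal B))].$$

A *sample for* $\mathcal B$ is a draw of $R(\mathcal A(\mathcal B))$. It lies in $[0,1]$ and has mean $F(\mathcal B)$.

### 2.2. Problem Specification

Given a budget $1\le k\le n$ and access to independent samples, we seek $k$ observations whose value compares well with

$$\mathrm{OPT}=\max_{|\mathcal B|=k}F(\mathcal B).$$

We take $n\ge2$ and $\varepsilon,\delta\in(0,1)$. If $n=1$, $\varepsilon\ge1$ or $\delta\ge1$, any set of $k$ observations meets the accuracy guarantee below without sampling.

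## 3. Analyzing Greedy Selection

The algorithm is that of [8], with the sampling written out.

**Algorithm 3.1.** *Let $\mathcal B_0=\emptyset$. In round $j=1,\dots,k$, the candidates are the sets $\mathcal B_{j-1}\cup\{w\}$ with $w\notin\mathcal B_{j-1}$. Draw $N$ fresh samples for each candidate, and let $\mathcal B_j$ be a candidate with the largest sample average, breaking ties arbitrarily. Return $\mathcal B_G=\mathcal B_k$.*

**Performance Guarantee.** Write $q=1-1/k$, with $q^0=1$. For $|\mathcal B|<k$, fix a set $\mathcal B^+$ that maximizes the true objective $F$ among the one-element extensions of $\mathcal B$. Submodularity enters only through the classical inequality of [10], which we derive directly from $R$.

**Lemma 3.1.** *If $|\mathcal B|<k$, then $F(\mathcal B^+)\ge qF(\mathcal B)+\mathrm{OPT}/k$.*

*Proof.* Let $\mathcal B^*$ be an optimal set. Add the sets $\mathcal A_w$, $w\in\mathcal B^*$, to $\mathcal A(\mathcal B)$ one after another. In every outcome, monotonicity and (2.1) give

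$$R(\mathcal A(\mathcal B^*))\le R(\mathcal A(\mathcal B\cup\mathcal B^*))\le R(\mathcal A(\mathcal B))+\sum_{w\in\mathcal B^*}\big[R(\mathcal A(\mathcal B)\cup\mathcal A_w)-R(\mathcal A(\mathcal B))\big].$$

Each of the $k$ summands has mean at most the nonnegative number $F(\mathcal B^+)-F(\mathcal B)$. Thus $\mathrm{OPT}\le F(\mathcal B)+k\,[F(\mathcal B^+)-F(\mathcal B)]$, which is the claim. ∎

**Theorem 3.2.** *In the model of Section 2, let $R:2^{\mathcal V}\to[0,1]$ be nondecreasing and submodular, let $n\ge 2$ and $1\le k\le n$, and let $\varepsilon,\delta\in(0,1)$. Run Algorithm 3.1 with $N=\lceil 4k\varepsilon^{-2}\ln(n^k/\delta)\rceil$.*

**Accuracy:** *With probability at least $1-\delta$,*

$$F(\mathcal B_G)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon.$$

**Computation Load:** *The number of samples drawn is at most*

$$\frac{8k^2n}{\varepsilon^2}\Big(k\ln n+\ln\frac1\delta\Big)\ \le\ \frac{8k^3n}{\varepsilon^2}\ln\frac{kn}{\delta}.$$

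*Proof.* No set is a candidate twice. We may therefore suppose that independent samples $Y_1(\mathcal B),\dots,Y_N(\mathcal B)$ exist in advance for every $\mathcal B\subseteq\mathcal W$, and that the algorithm reads those it needs.

Fix a nonrandom chain $\emptyset=\mathcal S_0\subset\dots\subset\mathcal S_k\subseteq\mathcal W$ with $|\mathcal S_j|=j$. Suppose it is *bad*, meaning that $F(\mathcal S_k)<(1-1/e)\,\mathrm{OPT}-\varepsilon$. Define

$$Z=\sum_{i=1}^N\sum_{j=1}^k D_{ij},\qquad D_{ij}=q^{k-j}\big[Y_i(\mathcal S_j)-Y_i(\mathcal S_{j-1}^+)\big].$$

If the algorithm follows this chain, then $\mathcal S_j$ scores at least as high as $\mathcal S_{j-1}^+$ in each round $j$, so $Z\ge0$. On the other hand, by Lemma 3.1,

$$\begin{aligned}\frac{\mathbb E Z}{N}&\le\sum_{j=1}^k q^{k-j}\Big[F(\mathcal S_j)-qF(\mathcal S_{j-1})-\frac{\mathrm{OPT}}k\Big]\\&=F(\mathcal S_k)-q^kF(\emptyset)-(1-q^k)\,\mathrm{OPT}\ <\ -\varepsilon,\end{aligned}\tag{3.1}$$

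where the last step uses $F\ge0$ and $q^k\le1/e$.

The $kN$ variables $D_{ij}$ lie in $[-1,1]$. They are independent, since $D_{ij}$ involves only the $i$-th samples of sets of size $j$. Put $t=\varepsilon/(2k)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then $1+x\le e^x$, we get

$$\Pr(Z\ge0)\le\mathbb E\,e^{tZ}\le\prod_{i,j}\big(1+t\,\mathbb ED_{ij}+t^2\big)\le e^{-tN\varepsilon+kNt^2}=e^{-N\varepsilon^2/(4k)}\le\frac{\delta}{n^k}.\tag{3.2}$$

There are at most $n^k$ chains, so the algorithm follows a bad one with probability at most $\delta$.

The algorithm reads at most $knN$ samples. The number rounded up to define $N$ exceeds $1$, so $N\le8k\varepsilon^{-2}\ln(n^k/\delta)$. ∎

**Handling variants of the algorithm.** In [8], the maximum in each round is written over all $w\in\mathcal W$, including observations already chosen. The proof covers this reading too: index the samples and chains by sequences $(w_1,\dots,w_j)$ instead of sets. There are $n^k$ sequences of length $k$, and $D_{ij}$ involves only sequences of length $j$. If the result has fewer than $k$ elements, adding more cannot decrease $F$.

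The proof also applies when each round draws $N$ fresh joint outcomes of the sets $\mathcal A_w$ and scores all of its candidates on those same outcomes. The $D_{ij}$ keep their means and remain independent.

## 4. Case Study: Variance Reduction

The theorem in [8] is stated both for general $R$ and for variance reduction under the conditions of Das and Kempe [2]. The second case is an instance of the first. Those conditions, the absence of conditional suppressor variables, are used in [8] only to ensure that each function

$$r_s(\mathcal A)=\mathbb E\,[\mathrm{Var}(\mathcal X_s)-\mathrm{Var}(\mathcal X_s\mid\mathcal X_{\mathcal A})]$$

is nondecreasing and submodular, where $\mathcal X_s$ is the phenomenon at location $s$. The demand-weighted utility $\sum_s\lambda_sr_s$, with $\lambda_s\ge0$, inherits both properties and vanishes at $\emptyset$. Unless it is identically zero, dividing by its value at $\mathcal V$, as in [8], puts its range in $[0,1]$. Theorem 3.2 then applies. In particular, it covers the traffic monitoring objective of [8] whenever those conditions hold.

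## 5. Discussion

**Comparison with the earlier proof:** The proof in [8] is deferred to a technical report [7], which we have not seen. We compare with the outline in [8], the analysis of Krause and Guestrin [6] on which it is based, and the later versions by Nie et al. [11, 12]. This is the simplest argument we know of for Algorithm 3.1. Once $F$ is known to be submodular, it has three stages:

1. A two-sided concentration bound shows that a given estimate is likely to be within $\eta=\varepsilon/(2k)$ of its mean.
2. This is extended to all of the adaptively chosen sets that the algorithm evaluates.
3. The greedy theorem is reproved for an oracle with error $\eta$. Each round passes from estimated to true values and back, and the accumulated loss is bounded by $2k\eta$.

Our proof keeps the classical inequality of Lemma 3.1 and a union bound, but needs none of these three intermediate statements. The greedy analysis becomes the computation (3.1) of one mean, with no error terms. The probabilistic analysis is the one-sided bound (3.2), which concerns sets fixed in advance. Apart from Lemma 3.1, proved above, we invoke no theorem on greedy algorithms or concentration.

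The same change explains the better bound. Stage 1 pays for $\log(1/\delta)$ at accuracy of order $\varepsilon/k$ in every round. The sum $Z$ pools the samples of all $k$ rounds and pays for it once.

**Related work:** Lemma 3.1 and the geometric weights come from the analysis of Nemhauser, Wolsey and Fisher [10]. Streeter and Golovin [13, Theorem 6] showed that the greedy guarantee degrades by at most the sum of the errors made in the individual rounds, which is a deterministic counterpart of (3.1). Applying submodularity to each outcome and then averaging is familiar from Kempe, Kleinberg and Tardos [5]. Display (3.2) is Chernoff's method [1], and drawing all samples in advance is a standard device in the study of bandits [9].

Union bounds over about $n^k$ solutions appear in Tang, Xiao and Shi [14] and in Karimi et al. [4, Proposition 3]. These works are the closest to ours in spirit, but they analyze a different algorithm, which reuses one pool of scenarios in all rounds. For that algorithm, the bound of [4] on the number of evaluations is smaller than ours by a factor of order $k$. Their arguments apply the exact greedy theorem to the empirical objective, which in their setting is nondecreasing and submodular. This step is unavailable for Algorithm 3.1, whose estimates need have neither property. Hassidim and Singer [3] also aggregate randomness across rounds, obtaining high-probability guarantees for large $k$ when each greedy step is nearly best in expectation.

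What we believe to be new is the use of the weighted greedy sum as a single statistic that rules out an entire run of the sampled algorithm.

## 6. Conclusions

For nondecreasing submodular utilities with values in $[0,1]$, the community sensing guarantee follows from one observation: the sampled greedy algorithm can follow a bad chain only if a certain sum of independent variables, with mean below $-N\varepsilon$, turns out to be nonnegative. This proves the theorem of Krause, Horvitz, Kansal and Zhao for their algorithm, with a better dependence on the failure probability.

## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[2] A. Das and D. Kempe. Algorithms for subset selection in linear regression. In *STOC*, 2008.

[3] A. Hassidim and Y. Singer. Robust guarantees of stochastic greedy algorithms. In *ICML*, 2017.

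[4] M. R. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: The case of coverage functions. In *NIPS*, 2017.

[5] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[6] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *UAI*, 2005.

[7] A. Krause, E. Horvitz, A. Kansal, and F. Zhao. Foundations of community sensing. Technical Report MSR-TR-2007-136, Microsoft Research, 2007.

[8] A. Krause, E. Horvitz, A. Kansal, and F. Zhao. Toward community sensing. In *IPSN*, 2008.

[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

[11] G. Nie, M. Agarwal, A. K. Umrawal, V. Aggarwal, and C. J. Quinn. An explore-then-commit algorithm for submodular maximization under full-bandit feedback. In *UAI*, 2022.

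[12] G. Nie, Y. Y. Nadew, Y. Zhu, V. Aggarwal, and C. J. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326, 2023.

[13] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. Technical Report CMU-CS-07-171, Carnegie Mellon University, 2007.

[14] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 2014.
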